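# Optimal Designs for Agnostic Regression under Matroid Constraints: On the Cost of Covariate Adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of active regression assumes that any $k$ labels can be read. In many experiments, the sets of labels that can be read together form a matroid: each unit receives one treatment, or each site has a quota. We study such experiments with arbitrary labels and address two questions: (i) what is the minimax risk of estimating a linear summary of the labels, and (ii) what does it cost to adjust for covariates without bias? We work under one dimension-free condition, that the leverage density $\delta$ is below a universal constant. For (i), a convex program determines the minimax risk over all adaptive procedures, up to a factor $3+o(1)$ and an additive term that vanishes with $\delta$. For (ii), the cost is zero to first order. An exactly unbiased linear estimator, using no additional label, matches an oracle that knows the best linear fit. Consequently, the optimal relative excess loss of unbiased least squares lies between $\delta-\ell_{\max}$ and $\delta+O(\delta^{3/2})$, where $\ell_{\max}$ is the largest leverage score. We also obtain the sharp minimax constant for covariate-adjusted treatment effects whenever $\ell_{\max}\to0$.

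## 1 Introduction

In agnostic active regression, a learner sees $n$ covariate vectors in $\mathbb R^d$, reads a few labels, and competes with the best linear fit to all of them. No model is assumed for the labels. Under a plain budget, $O(d/\epsilon)$ labels give a $(1+\epsilon)$-approximation (Chen and Price, 2019). Dereziński et al. (2019) formulated the corresponding minimax design problem and raised the question of approximating its optimum.

Many experiments have more than a plain budget. A clinical trial observes half of all potential outcomes, but never two outcomes of the same patient. A survey may have quotas for sites, for regions and in total. These are matroid constraints, and they lead to our first question:

> *What is the minimax risk of estimation from arbitrary labels when the observed set must be independent in a matroid?*

The methods that are optimal for a plain budget need the freedom to choose each new point from the whole pool. Independent randomization respects the rule of one treatment per unit, but needs a $\log d$ oversampling factor merely to span the covariates. A missed direction cannot be repaired by buying a few more labels, because those labels may no longer be observable. To our knowledge, no dimension-free guarantee relative to the optimal loss was known, even for two treatment arms.

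We give a convex program that bounds the risk of every adaptive procedure from below. A nonadaptive linear procedure nearly attains it once the leverage scores fit inside the matroid with a constant factor of room.

Regression adjustment also introduces bias (Freedman, 2008), and this bias matters more as the dimension grows. An oracle that knew the best linear fit could avoid it by applying inverse probability weighting to the residuals. Our second question is:

> *Can an exactly unbiased estimator match this oracle in finite samples, for all labels, without leaving the constraint?*

We show that it can, up to an error of order the square root of the largest ratio of leverage to inclusion probability. The proof rounds the inclusion probabilities and the estimator together. A potential function controls the variance, and a spectral barrier keeps the unobserved labels predictable from the remaining ones.

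The results concern statistical complexity. The universal constants are large, and we do not give a polynomial-time sampler for the designs.

## 2 Related Work

**Active regression.** Chen and Price (2019) obtain $O(d/\epsilon)$ labels, and Dolbeault and Chkifa (2024) obtain the optimal leading constant. Neither result gives unbiasedness. Dereziński, Warmuth and Hsu (2022) give unbiased estimators from $O(d\log d+d/\epsilon)$ labels. These works concern a cardinality budget, as does the minimax formulation of Dereziński et al. (2019). Our proofs use the duality between operator-norm bounds for linear estimators and trace-bounded prior covariances. Liu et al. (2025) use this duality for regression under covariate shift.

**Covariate adjustment.** Lin (2013) derives the asymptotic variance of adjustment in fixed dimension. For $N$ units, Lei and Ding (2021) allow about $N^{2/3}$ covariates, and Lu, Yang and Wang (2025) allow $o(N)$ and beyond. These are limit theorems under conditions on the outcomes. Finite-sample bounds are given by Addanki et al. (2022), Ghadiri et al. (2023) and Harshaw et al. (2024). They involve logarithmic oversampling or a term that grows with the fitted coefficients. Our bound depends on the outcomes only through their residuals. Unlike complete randomization, our assignment depends on the covariates.

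**Rounding in matroids.** Spectral rounding by matrix concentration loses logarithmic factors in the dimension (Harvey and Olver, 2014). Marcus, Spielman and Srivastava (2015) remove such factors in the Kadison–Singer problem, and Anari and Oveis Gharan (2014) extend their theorem to strongly Rayleigh measures. We use bit-by-bit rounding (Lovász, Spencer and Vesztergombi, 1986) and dimension counting as in Bansal (2019) and Pesenti and Vladu (2023). Our barrier is a regularized form of Lehner's (1999) formula for the spectral edge of a free model; see also Bandeira, Boedihardjo and van Handel (2023). Potentials of this type appear in recent algorithmic work on matrix discrepancy and Kadison–Singer. We claim no novelty for the potential or its purely spectral consequences.

## 3 Problem Formulation and Minimax Lower Bound

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the Euclidean and trace inner products. The $i$-th column of $W$ is $W_i$. The letters $c,C$ denote positive universal constants.

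### 3.1 Problem Setup

#### 3.1.1 Estimation under a Matroid Constraint

The known matrix $X\in\mathbb R^{n\times d}$ has full column rank and nonzero rows $x_i^\top$. Let $P$ be the orthogonal projection onto its column space, and let $\ell_i=P_{ii}$ be the leverage scores. The labels $y\in\mathbb R^n$ are fixed and arbitrary. Their residual and optimal loss are
$$r=(I-P)y,\qquad L(y)=\|r\|^2=\min_w\|Xw-y\|^2.$$
The target is $Ty$, for a known $T\in\mathbb R^{p\times n}$.

Let $\mathcal M$ be a loopless matroid on $[n]$ with rank function $\operatorname{rk}$. The convex hull of the indicators of its bases is
$$\mathcal B=\{z\ge0:\ z(U)\le\operatorname{rk}(U)\ \text{for all }U,\quad z([n])=\operatorname{rk}([n])\},$$
where $z(U)=\sum_{i\in U}z_i$. Every nonnegative vector satisfying the inequalities is dominated by a point of $\mathcal B$ (Edmonds, 1970).

A *procedure* reads labels, possibly at random and adaptively, and outputs $\hat\theta$. The set it reads must be independent in $\mathcal M$.

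**Definition 1.** The *risk* of a procedure is the least $\rho$ such that
$$\mathbb E\|\hat\theta-Ty\|^2\le\rho\,L(y)\quad\text{for all }y,$$
and is infinite if there is no such $\rho$. Let $R^*$ be the infimum of the risk over all procedures. Let $R^*_{\rm u}$ be the infimum over procedures with $\mathbb E\hat\theta=Ty$ for all $y$.

**Definition 2.** A *calibrated design* is a finitely supported random pair $(A,\widehat W)$, independent of $y$, such that $A$ is a base, $\widehat W_i=0$ for $i\notin A$, and $\widehat WX=TX$. It reads the labels in $A$ and outputs $\widehat Wy$.

#### 3.1.2 Assumptions

**Assumption 1 (Small leverage density).** The quantity
$$\delta=\max_{\emptyset\ne U\subseteq[n]}\frac{\sum_{i\in U}\ell_i}{\operatorname{rk}(U)}$$
is at most a sufficiently small universal constant $c$.

*Remark.* A budget of $k$ labels gives $\delta=\max\{\ell_{\max},d/k\}$. A partition into groups $U_g$ with quotas $k_g$ gives $\delta=\max\{\ell_{\max},\max_g\ell(U_g)/k_g\}$. A two-arm experiment gives $\delta=2\ell_{\max}$. Section 5.3 shows that some bound on $\delta$ is necessary.

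### 3.2 Minimax Lower Bound

For $z\in\mathcal B$ and $W\in\mathbb R^{p\times n}$, define
$$\Psi(z,W)=\max\Big\{\|W-T\|^2,\ \max_i\Big(\frac{1-z_i}{z_i}\|W_i\|^2+\|W_i-T_i\|^2\Big)\Big\}.$$
If $z_i=0$, we read $\|W_i\|^2/z_i$ as zero when $W_i=0$ and as infinity otherwise. Set
$$\Gamma=\inf_{z\in\mathcal B,\ WX=TX}\Psi(z,W),\qquad \Gamma_{\rm u}=\inf_{z\in\mathcal B}\Psi(z,T).$$
Both programs are convex, because the $i$-th term equals $\|W_i\|^2/z_i-2\langle W_i,T_i\rangle+\|T_i\|^2$.

**Theorem 1 (Lower Bound).** For every $X$, $T$ and $\mathcal M$,
$$R^*\ge\Gamma,\qquad R^*_{\rm u}\ge\Gamma_{\rm u}.$$

*Remark.* The second inequality is a worst-case relative of the bound of Godambe and Joshi (1965). Both programs see a design only through its inclusion probabilities. They do not require an observed set to span the covariates, which is what makes them hard to attain.

## 4 Optimal Algorithm

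Let $\mu$ be any distribution on bases, with positive inclusion probabilities $z$. For $A\sim\mu$, put
$$D_A=\operatorname{diag}\big(\mathbf 1\{i\in A\}/z_i\big),\qquad V_\mu=\mathbb E\big[(D_A-I)T^\top T(D_A-I)\big].$$
An oracle that knows $Py$ can use the difference estimator $TPy+TD_Ar$ (Särndal, Swensson and Wretman, 1992). It is unbiased, with mean squared error $r^\top V_\mu r$. Our main result removes the need to know $Py$.

**Theorem 2 (Upper Bound).** Suppose that $\ell_i\le\varepsilon z_i$ whenever $z_i<1$, where $0<\varepsilon\le c$. Then there is a calibrated design with inclusion probabilities $z$ such that, for every $y\in\mathbb R^n$,
$$\mathbb E\widehat Wy=Ty,\qquad \mathbb E\|\widehat Wy-Ty\|^2\le r^\top V_\mu r+C\sqrt\varepsilon\,\|V_\mu\|\,\|r\|^2.$$

The constants do not depend on $n$, $d$, $p$ or the matroid. Labels that are always observed may have any leverage.

To approach the minimax risk, we solve the program of Section 3.2 and mix in a small amount of leverage-based sampling. We then apply Theorem 2 with the resulting $W$ as the target.

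**Theorem 3 (Matching Bounds).** Under Assumption 1, with $\Lambda=\max_i\|T_i\|^2$,
$$\Gamma\le R^*\le3\Gamma+C\delta^{1/3}(\Gamma+\Lambda),$$
$$\Gamma_{\rm u}\le R^*_{\rm u}\le2\Gamma_{\rm u}+C\delta^{1/3}(\Gamma_{\rm u}+\Lambda).$$

Thus $\Gamma$ determines $R^*$ up to a universal factor whenever $\Lambda\le\delta^{-1/3}\Gamma$, and likewise for unbiased procedures. Section 5.2 shows that the factor $2$ cannot be improved.

## 5 Optimality in Regression and Randomized Experiments

In the following two problems, Theorem 2 gives the sharp leading constant.

### 5.1 Active Regression

Take $T=(X^\top X)^{-1/2}X^\top$ and $\hat w=(X^\top X)^{-1/2}\hat\theta$. Then
$$\|X\hat w-y\|^2=L(y)+\|\hat\theta-Ty\|^2,$$
so the risk is the relative excess loss.

**Theorem 4 (Least Squares).** Under Assumption 1,
$$\delta-\ell_{\max}\le R^*_{\rm u}\le\delta+C\delta^{3/2}.$$
The upper bound is attained by a nonadaptive procedure. It reads one base, is unbiased for the least squares solution, and satisfies
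$$\mathbb E\|X\hat w-y\|^2\le(1+\delta+C\delta^{3/2})\min_w\|Xw-y\|^2\quad\text{for all }y.$$

When $\ell_{\max}\ll\delta\ll1$, the optimal value is $(1+o(1))\delta$ for every matrix and every matroid. It is set by the group of labels with the most leverage per permitted observation.

### 5.2 Treatment Effects

Consider $N$ units with potential outcomes $y_1,y_0\in\mathbb R^N$. Their covariate matrix $X_0$ has full column rank and contains an intercept. Let $X=\operatorname{diag}(X_0,X_0)$, and let the matroid permit one outcome per unit. The target is
$$\tau=\frac1N\mathbf 1^\top(y_1-y_0).$$
Write $r_a$ for the residual of $y_a$ on $X_0$.

**Theorem 5 (Average Treatment Effect).** Suppose $\ell_{\max}\le c$. There is an assignment that treats each unit with probability $1/2$, and a linear estimator, such that for all potential outcomes,
$$\mathbb E\hat\tau=\tau,\qquad \operatorname{Var}(\hat\tau)\le\frac{\|r_1+r_0\|^2}{N^2}+C\sqrt{\ell_{\max}}\,\frac{\|r_1\|^2+\|r_0\|^2}{N^2}.$$
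Moreover,
$$\frac2{N^2}\le R^*\le R^*_{\rm u}\le\frac{2+C\sqrt{\ell_{\max}}}{N^2}.$$

The leading variance term is the one that Lin's estimator attains asymptotically in fixed dimension. When the leverage scores are comparable, Theorem 5 allows any $o(N)$ covariates. Here $\Gamma_{\rm u}=1/N^2$, so the factor $2$ in Theorem 3 is sharp.

### 5.3 Further Discussions

#### 5.3.1 Ridge and Kernel Regression

Fix $\gamma>0$, and define $\delta_\gamma$ as in Assumption 1 from the ridge leverage scores $x_i^\top(X^\top X+\gamma I)^{-1}x_i$. Here $X$ need not have full rank, so kernel methods are included.

**Corollary 6.** If $\delta_\gamma\le c$, one base suffices for an unbiased estimator of the ridge solution satisfying
$$\mathbb E\big[\|X\hat w-y\|^2+\gamma\|\hat w\|^2\big]\le(1+\delta_\gamma+C\delta_\gamma^{3/2})\min_w\big(\|Xw-y\|^2+\gamma\|w\|^2\big).$$

#### 5.3.2 When is Adjustment Possible?

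The first example shows why Theorem 2 must be allowed to change the design.

**Example 1.** Let $X_0$ encode $q$ strata of $m$ units each, so $\ell_{\max}=1/m$. Under independent fair coins, some stratum lies entirely in one arm with probability $1-(1-2^{1-m})^q$. On that event, $\tau$ is not determined by the observations even when $L(y)=0$. Every estimator therefore has infinite risk under this design. The event is almost certain when $q\gg2^m$, whereas Theorem 5 only needs $m$ to exceed a constant.

The second example shows that the constant in Assumption 1 cannot exceed one.

**Example 2.** Take $m$ arms, $m-1$ units and only an intercept. Let the target be the vector of arm means. Then $\delta=m/(m-1)$ and $\Gamma<\infty$. Some arm is always unobserved, so $R^*=\infty$.

## 6 Conclusion

When the leverage density is small, a matroid constraint affects the minimax risk essentially through the inclusion probabilities it permits. Unbiased covariate adjustment then has no first-order cost. It remains open to sample these designs in polynomial time and to extend the guarantees to every $\delta<1$.

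## References

- R. Addanki, D. Arbour, T. Mai, C. Musco, A. Rao. Sample constrained treatment effect estimation. *NeurIPS*, 2022.
- N. Anari, S. Oveis Gharan. The Kadison–Singer problem for strongly Rayleigh measures and applications to asymmetric TSP. arXiv, 2014.
- N. Anari, S. Oveis Gharan, C. Vinzant. Log-concave polynomials, entropy, and a deterministic approximation algorithm for counting bases of matroids. *FOCS*, 2018.
- A. Bandeira, M. Boedihardjo, R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.*, 2023.
- N. Bansal. On a generalization of iterated and randomized rounding. *STOC*, 2019.
- C. Chekuri, J. Vondrák, R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. *FOCS*, 2010.
- X. Chen, E. Price. Active regression via linear-sample sparsification. *COLT*, 2019.
- M. Dereziński, K. Clarkson, M. Mahoney, M. Warmuth. Minimax experimental design: bridging the gap between statistical and worst-case approaches to least squares regression. *COLT*, 2019.
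- M. Dereziński, M. Warmuth, D. Hsu. Unbiased estimators for random design regression. *JMLR*, 2022.
- M. Dolbeault, M. A. Chkifa. Randomized least-squares with minimal oversampling and interpolation in general spaces. *SIAM J. Numer. Anal.*, 2024.
- J. Edmonds. Submodular functions, matroids, and certain polyhedra. *Combinatorial Structures and Their Applications*, 1970.
- D. Freedman. On regression adjustments to experimental data. *Adv. Appl. Math.*, 2008.
- M. Ghadiri, D. Arbour, T. Mai, C. Musco, A. Rao. Finite population regression adjustment and non-asymptotic guarantees for treatment effect estimation. *NeurIPS*, 2023.
- V. Godambe, V. Joshi. Admissibility and Bayes estimation in sampling finite populations I. *Ann. Math. Statist.*, 1965.
- C. Harshaw, F. Sävje, D. Spielman, P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *JASA*, 2024.
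- N. Harvey, N. Olver. Pipage rounding, pessimistic estimators and matrix concentration. *SODA*, 2014.
- F. Lehner. Computing norms of free operators with matrix coefficients. *Amer. J. Math.*, 1999.
- L. Lei, P. Ding. Regression adjustment in completely randomized experiments with a diverging number of covariates. *Biometrika*, 2021.
- W. Lin. Agnostic notes on regression adjustments to experimental data. *Ann. Appl. Stat.*, 2013.
- Y. Liu, H. Zhang, Q. Chen, C. Fang. Optimal algorithms in linear regression under covariate shift: on the importance of precondition. arXiv, 2025.
- L. Lovász, J. Spencer, K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.*, 1986.
- X. Lu, F. Yang, Y. Wang. Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. *Ann. Statist.*, 2025.
- A. Marcus, D. Spielman, N. Srivastava. Interlacing families II. *Ann. of Math.*, 2015.
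- L. Pesenti, A. Vladu. Discrepancy minimization via regularization. *SODA*, 2023.
- C.-E. Särndal, B. Swensson, J. Wretman. *Model Assisted Survey Sampling*. Springer, 1992.
- J. Traub, G. Wasilkowski, H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.

## Appendix A. Proof of Theorem 1

**Lemma 1 (Duality).** Let $\mathcal C$ be a convex set of positive semidefinite operators on a Euclidean space, and let $V$ be symmetric. Suppose that for every $\Sigma\succ0$ of trace one, some $M\in\mathcal C$ has $\langle\Sigma,M\rangle\le\langle\Sigma,V\rangle$. Then for every $\zeta>0$, some $M\in\mathcal C$ has $M\preceq V+\zeta I$.

*Proof.* Otherwise, separate $\mathcal C$ from the open convex set $\{M\prec V+\zeta I\}$. This gives $\Sigma\succeq0$ of trace one with $\langle\Sigma,M\rangle\ge\langle\Sigma,V\rangle+\zeta$ on $\mathcal C$. Since $M\succeq0$, a small $t>0$ gives $\langle\Sigma+tI,M\rangle>\langle\Sigma+tI,V\rangle$ throughout $\mathcal C$. After normalization, this contradicts the hypothesis. ∎

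The next lemma uses the classical fact that adaptivity does not help under a Gaussian prior (Traub, Wasilkowski and Woźniakowski, 1988).

**Lemma 2.** If a procedure has risk $\rho<\infty$, then for every $\zeta>0$ there is a calibrated design with
$$\mathbb E(\widehat W-T)^\top(\widehat W-T)\preceq(\rho+\zeta)I.$$

*Proof.* Fix $\Sigma\succ0$ of trace one, and draw $y\sim N(0,tXX^\top+\Sigma)$. Then $\mathbb EL(y)\le1$, so the Bayes risk of the procedure is at most $\rho$.

Fix the internal randomness. The event that the procedure reads exactly the set $A$ is determined by $y_A$. On this event, the posterior is the Gaussian conditional law given $y_A$. Its mean is linear in $y_A$, and its covariance depends only on $A$. Hence there are a base $A$ and a matrix $W$ supported on $A$ with
$$t\|(W-T)X\|_F^2+\langle\Sigma,(W-T)^\top(W-T)\rangle\le\rho.$$
As $t\to\infty$, these matrices stay bounded, and some base recurs. A limit point satisfies $WX=TX$ and $\langle\Sigma,(W-T)^\top(W-T)\rangle\le\rho$. Apply Lemma 1 with $V=\rho I$ to the matrices $\mathbb E(\widehat W-T)^\top(\widehat W-T)$ of calibrated designs. ∎

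*Proof of Theorem 1.* Take the design from Lemma 2. Put $W=\mathbb E\widehat W$ and $z_i=\Pr(i\in A)$. Then $z\in\mathcal B$ and $WX=TX$. Jensen's inequality gives $\|W-T\|^2\le\rho+\zeta$. Cauchy–Schwarz gives $\mathbb E\|\widehat W_i\|^2\ge\|W_i\|^2/z_i$, so
$$\frac{1-z_i}{z_i}\|W_i\|^2+\|W_i-T_i\|^2\le\mathbb E\|\widehat W_i-T_i\|^2\le\rho+\zeta.$$
This proves $\Gamma\le R^*$.

Now take an unbiased procedure of finite risk $\rho$. On $y=0$, it outputs zero almost surely. Extend the set read in this run to a base, and let $z\in\mathcal B$ be the inclusion probabilities of that base.

With the same internal randomness, the runs on $0$ and $e_i$ agree unless $i$ is read. Thus the output on $e_i$ is nonzero with probability at most $z_i$. Its mean is $T_i$, so
$$\frac{1-z_i}{z_i}\|T_i\|^2\le\mathbb E\|\hat\theta-T_i\|^2\le\rho L(e_i)\le\rho.$$
This proves $\Gamma_{\rm u}\le R^*_{\rm u}$. ∎

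## Appendix B. Rounding a Design Together with Its Estimator

Suppose that the coordinates in $J$ remain to be rounded. We show that:

- the matroid leaves at least $|J|/2$ free directions (Section B.1);
- the spectral barrier forbids at most $|J|/4$ (Section B.2);
- the variance potential forbids at most $|J|/8$ (Section B.3).

A usable direction therefore always remains. Throughout, $\mathbb R^J$ denotes the vectors supported on $J$.

### B.1 Preliminaries

**Lemma 3.** Let $Q$ be a positive semidefinite quadratic form on $\mathbb R^J$ with $Q(e_j)\le\omega_j$. Then $Q(h)\le8\sum_j\omega_jh_j^2$ on a subspace of codimension at most $|J|/8$.

*Proof.* Coordinates with $\omega_j=0$ lie in the kernel of $Q$. Rescale the others so that $\omega_j=1$. The trace is then at most $|J|$, so at most $|J|/8$ eigenvalues exceed $8$. ∎

**Lemma 4.** Let $1/\theta$ be a positive integer, let $s\in\mathcal B$, and put $J=\{i:s_i\notin\theta\mathbb Z\}$. There is a subspace of $\mathbb R^J$ of dimension at least $|J|/2$ whose elements $h$ satisfy $s+th\in\mathcal B$ for small $|t|$.

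*Proof.* Call $U$ tight if $s(U)=\operatorname{rk}(U)$. By submodularity, tight sets are closed under union and intersection. They include $\emptyset$ and $[n]$.

Declare two indices equivalent if they lie in the same tight sets. The class of $i$ is $U\setminus(U\cap U')$, where $U$ is the smallest tight set containing $i$ and $U'$ is the largest one omitting it. Its $s$-mass is therefore an integer. Hence no class contains exactly one element of $J$.

Take all $h\in\mathbb R^J$ that sum to zero on each class. This imposes at most $|J|/2$ conditions and preserves every tight constraint. Nonnegativity is preserved because $s_i>0$ on $J$. ∎

### B.2 A Spectral Barrier

**Lemma 5.** Let $u_1,\dots,u_m\in\mathbb R^D$ satisfy $\sum_iu_iu_i^\top\preceq I$ and $\|u_i\|^2\le\epsilon$, where $0<\epsilon\le1$. There is a compact set $\mathcal S\subseteq[-1,1]^m$ containing $0$ such that every $\xi\in\mathcal S$ has the following properties.

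1. $\sum_i\xi_iu_iu_i^\top\succeq-200\sqrt\epsilon\,I$.
2. With $J=\{i:|\xi_i|<1\}$, there is a subspace of $\mathbb R^J$ of codimension at most $|J|/4$ whose elements $h$ satisfy $\xi+th\in\mathcal S$ for small $|t|$.

*Proof.* **Step 1: the set.** Put
$$U_i=u_iu_i^\top,\qquad K=3600,\qquad \alpha=\epsilon/D,\qquad \beta=2\sqrt{(2K+1)\epsilon}.$$
For $\xi\in[-1,1]^m$, let $\sigma_i=2-\xi_i^2\in[1,2]$. Let $\underline\xi_i=1$ if $\xi_i=1$, and $\underline\xi_i=-1$ otherwise. For $G\subseteq[m]$ and $M\succ0$, define
$$w_i=\begin{cases}\xi_i-K\sigma_i\,u_i^\top M^{-1}u_i,&i\in G,\\ \underline\xi_i,&i\notin G,\end{cases}$$
$$E_G(\xi,M)=\sum_iw_iU_i-M,\qquad f_G(\xi,M)=\lambda_{\min}\big(E_G(\xi,M)\big)-\alpha\operatorname{tr}M^{-1}.$$
Let $\mathcal S=\mathcal S_1\cup\mathcal S_2$, where
$$\mathcal S_1=\{\xi:f_G(\xi,M)\ge-\beta\text{ for some }G,M\},\qquad \mathcal S_2=\Big\{\xi:\sum_i\underline\xi_iU_i\succeq-(\beta+16\epsilon)I\Big\}.$$

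The functions $\underline\xi_i$ and $f_G$ are upper semicontinuous. Since $w_i\le\xi_i\le1$, we have $f_G\le1-\|M\|-\alpha\operatorname{tr}M^{-1}$. The superlevel sets of $f_G$ are therefore compact, and so is $\mathcal S$.

Taking $G=[m]$ and $M=(\beta/2)I$ gives
$$f_G(0,M)\ge-\frac{2(2K+1)\epsilon}\beta-\frac\beta2=-\beta.$$
Thus $0\in\mathcal S$. Property 1 follows from $w_i\le\xi_i$, $\underline\xi_i\le\xi_i$ and $\beta+16\epsilon\le200\sqrt\epsilon$.

**Step 2: a minimal maximizer.** On $\mathcal S_2$, property 2 holds with all of $\mathbb R^J$. So fix $\xi\in\mathcal S_1\setminus\mathcal S_2$. Choose $(G,M)$ maximizing $f_G(\xi,M)$, with $|G|$ as small as possible. Write
$$Y=M^{-1},\qquad a_{ij}=u_i^\top Yu_j,\qquad a_i=a_{ii}.$$
Every $i\in G$ has $u_i\ne0$ and $w_i>\underline\xi_i$, since otherwise removing it from $G$ would not decrease $f_G$. Consequently,
$$G\subseteq J,\qquad 0<K\sigma_ia_i<2\quad(i\in G).\tag{1}$$
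Also $|G|\ge8$. Otherwise
$$\sum_i\underline\xi_iU_i\succeq E_G-2\sum_{i\in G}U_i\succeq-(\beta+16\epsilon)I,$$
which would put $\xi$ in $\mathcal S_2$.

Small changes of coordinates in $J\setminus G$ do not affect $f_G$. It therefore suffices to find a suitable subspace of $\mathbb R^G$ of codimension at most $|G|/4$. In the rest of this proof, sums run over $G$.

**Step 3: stationarity.** For $Z\succeq0$ of trace one, set
$$\mathcal L(\xi,M,Z)=\langle Z,E_G(\xi,M)\rangle-\alpha\operatorname{tr}M^{-1}.$$
This is concave in $M$ and affine in $Z$, and its minimum over $Z$ is $f_G$. By Sion's minimax theorem, there is a $Z$ for which our $M$ maximizes $\mathcal L(\xi,\cdot,Z)$. With $b_i=u_i^\top Zu_i$, the vanishing of the gradient in $M$ reads
$$Z=Y\Big(\alpha I+K\sum_i\sigma_ib_iU_i\Big)Y.\tag{2}$$
In particular, $Z\succ0$ and
$$K\sum_ib_ia_{ij}^2\le b_j.\tag{3}$$

The positive linear map $\mathcal T(Z')=K\sum_i\sigma_i\langle U_i,Z'\rangle YU_iY$ satisfies $\mathcal T(Z)\prec Z$. Hence $\mathcal T^k\to0$, and $\mathrm{Id}-\mathcal T$ is invertible. The derivative of $E_G$ in $M$ is $\mathcal T^*-\mathrm{Id}$.

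For $h\in\mathbb R^G$, the implicit function theorem now gives a smooth curve $M(t)$ with $M(0)=M$ along which $E_G(\xi+th,M(t))$ is constant. Differentiating at zero gives $\dot M=\sum_iv_iU_i$, where $v_i=\dot w_i$ depends linearly on $h$. Define
$$q_i=\frac1{a_i}\sum_ja_{ij}^2v_j.$$
Then $\dot a_i=-a_iq_i$, and
$$v_i=(1+2K\xi_ia_i)h_i+K\sigma_ia_iq_i.\tag{4}$$

**Step 4: curvature.** Let $g(t)=f_G(\xi+th,M(t))$. It differs from $\mathcal L(\xi+th,M(t),Z)$ by a constant. Since $\nabla_M\mathcal L=0$ at $t=0$, we may compute $g''(0)$ by differentiating $\mathcal L$ along the line $(\xi+th,M+t\dot M)$. Along that line, the second derivative of $M^{-1}$ is $2Y\dot MY\dot MY$. Using (2),
$$\tfrac12g''(0)=K\sum_ia_ib_ih_i^2-2K\sum_ia_ib_i\xi_ih_iq_i-\operatorname{tr}(Z\dot MY\dot M).\tag{5}$$

Write $\|h\|_*^2=\sum_ia_ib_ih_i^2$, which defines a norm on $\mathbb R^G$. Consider the positive semidefinite form
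$$Q(v)=\operatorname{tr}(Z\dot MY\dot M)+K\|q\|_*^2.$$
By $a_{ij}^2\le a_ia_j$ and (3),
$$Q(e_j)=a_jb_j+K\sum_i\frac{b_ia_{ij}^4}{a_i}\le2a_jb_j.$$
Lemma 3 gives $Q(v)\le16\|v\|_*^2$ after at most $|G|/8$ linear conditions on $v$, and hence on $h$. Under these conditions, $\|q\|_*\le\|v\|_*/15$.

Equations (1) and (4) give $\|v\|_*\le5\|h\|_*+2\|q\|_*$. Thus $\|v\|_*\le6\|h\|_*$ and $\|q\|_*\le\frac25\|h\|_*$. Substituting in (5),
$$\tfrac12g''(0)\ge(3600-2880-576)\|h\|_*^2=144\|h\|_*^2.$$

Impose the further linear condition $g'(0)=0$. Every remaining $h$ has $g(t)\ge g(0)\ge-\beta$ for small $|t|$. We have used at most $|G|/8+1\le|G|/4$ conditions. ∎

### B.3 The Variance Potential

Fix $\nu\in(0,\infty)^n$. Fix also a matrix $\Sigma\succeq0$ that vanishes on the column space of $X$ and is positive definite on its orthogonal complement.

A *state* is a pair $(s,W)$ with $s\in\mathcal B$, $WX=TX$, and $W_i=0$ whenever $s_i=0$. Its potential is
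$$F(s,W)=\|(W-T)\Sigma^{1/2}\|_F^2+\sum_{i:\,s_i>0}\nu_i\Big(\frac1{s_i}-1\Big)\|W_i\|^2.$$
The sum vanishes when $s$ is integral. Define
$$\phi_i=\begin{pmatrix}x_i\\ \Sigma^{1/2}e_i\end{pmatrix},\qquad H(s)=\begin{pmatrix}0&0\\0&I_n\end{pmatrix}+\sum_i\frac{s_i}{\nu_i}\phi_i\phi_i^\top,\qquad \kappa=2000^{-2}.$$
The matrix $H(s)$ is a posterior precision. It corresponds to a flat prior on the coefficients, residual covariance $\Sigma$, and additional observation noise of variance $\nu_i/s_i$.

**Lemma 6.** Let $(s,W)$ be a state with $H(s)\succ0$. Suppose that every $j\in J$ satisfies $0<s_j<1$ and $\phi_j^\top H(s)^{-1}\phi_j\le2\kappa\nu_j$. Then there is a subspace of $\mathbb R^J$ of codimension at most $|J|/8$ with the following property. For each $h$ in it, there is a matrix $\dot W$ such that:

- $\dot WX=0$, and $\dot W_i=0$ whenever $s_i=0$;
- $t\mapsto F(s+th,W+t\dot W)$ is concave near zero.

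*Proof.* Put $H=H(s)$. Let $B_i=W_i/s_i$, with $B_i=0$ if $s_i=0$. Define
$$\Delta=(\Delta_1,\Delta_2)=\sum_{j\in J}h_jB_j\phi_j^\top H^{-1},\qquad \dot W_i=h_iB_i-\frac{s_i}{\nu_i}\Delta\phi_i,$$
where the blocks of $\Delta$ have $d$ and $n$ columns. Then $\sum_i\dot W_i\phi_i^\top=(0,\Delta_2)$. In other words, $\dot WX=0$ and $\dot W\Sigma^{1/2}=\Delta_2$. Consequently,
$$Q(h):=\|\dot W\Sigma^{1/2}\|_F^2+\sum_{i:\,s_i>0}\frac{\nu_i}{s_i}\|\dot W_i-h_iB_i\|^2=\operatorname{tr}(\Delta H\Delta^\top).$$

At $t=0$, the second derivative of $\|W_i+t\dot W_i\|^2/(s_i+th_i)$ is $2\|\dot W_i-h_iB_i\|^2/s_i$. Therefore
$$\tfrac12F''=Q(h)-\sum_i\nu_i\|\dot W_i\|^2.$$
Let $S(h)=\sum_j\nu_j\|B_j\|^2h_j^2$. Since $s_i\le1$,
$$S(h)\le2\sum_i\nu_i\|\dot W_i\|^2+2Q(h).$$
It follows that $\frac12F''\le2Q(h)-\frac12S(h)$.

Now $Q(e_j)=\|B_j\|^2\phi_j^\top H^{-1}\phi_j\le2\kappa\nu_j\|B_j\|^2$. On the subspace from Lemma 3, $Q\le16\kappa S\le S/8$. Thus $F''<0$ if $S(h)>0$. If $S(h)=0$, then $\dot W=0$ and $W_j=0$ on the support of $h$, so $F$ is constant along the line. ∎

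**Lemma 7 (Rounding).** Let $(s^0,W^0)$ be a state with $H(s^0)\succ0$ and
$$\phi_j^\top H(s^0)^{-1}\phi_j\le\kappa\nu_j\quad\text{whenever }0<s_j^0<1.$$
There is a finitely supported random state $(s,W)$, with $s$ integral, such that
$$\mathbb E(s,W)=(s^0,W^0),\qquad \mathbb EF(s,W)\le F(s^0,W^0).$$

*Proof.* **Step 1: one stage.** Let $1/\theta$ be a positive integer, and write $J(s)=\{i:s_i\notin\theta\mathbb Z\}$. Call a compact set $\Omega\subseteq\mathcal B$ *admissible* if every $s\in\Omega$ satisfies:

- (a) $H(s)\succeq\frac12H(s^0)$, and $s$ agrees with $s^0$ on the integral coordinates of $s^0$;
- (b) there is a subspace of $\mathbb R^{J(s)}$ of dimension at least $|J(s)|/4$ whose elements $h$ satisfy $s+th\in\Omega$ for small $|t|$.

We claim that any state $(\bar s,\bar W)$ with $\bar s\in\Omega$ is the mean of a finitely supported random state with $s\in\Omega\cap\theta\mathbb Z^n$ and $\mathbb EF\le F(\bar s,\bar W)$.

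Consider all finitely supported random states with $s\in\Omega$, mean $(\bar s,\bar W)$ and $\mathbb EF\le F(\bar s,\bar W)$. We first show that one of them maximizes $\mathbb E\|s\|^2$.

By Carathéodory's theorem, a maximizing sequence may be taken to have a bounded number of atoms. Pass to a subsequence on which their weights converge. Since $(W-T)X=0$, there is $\lambda>0$ with $F\ge\lambda\|W-T\|_F^2$. Atoms of positive limiting weight therefore stay bounded, and converge along a further subsequence. An atom of weight $\pi\to0$ contributes $O(\sqrt\pi)$ to the mean. Finally, $F$ is nonnegative, and is lower semicontinuous if we set it to infinity when $s_i=0$ and $W_i\ne0$. Hence the limit is a maximizer.

Suppose that an atom $(s,W)$ of the maximizer has $J(s)\ne\emptyset$. By (a), Lemma 6 applies with $J=J(s)$. Its subspace meets the one in (b) in some $h\ne0$. For small $t$, split the atom equally between $(s\pm th,W\pm t\dot W)$. This preserves the mean, does not increase $\mathbb EF$, and strictly increases $\mathbb E\|s\|^2$. The contradiction proves the claim.

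**Step 2: reaching a grid.** Take $\theta=2^{-k}$. Consider the box in which each coordinate lies between the nearest multiples of $\theta$ below and above $s_i^0$. Coordinates already on the grid are fixed. For large $k$, we have $H(s)\succeq0.9H(s^0)$ throughout this box. By Lemma 4, its intersection with $\mathcal B$ is admissible. Step 1 rounds the state to $2^{-k}\mathbb Z^n$.

**Step 3: coarsening the grid.** For $\theta=2^{-k+1},\dots,\frac12,1$, we round each current state from $(\theta/2)\mathbb Z^n$ to $\theta\mathbb Z^n$. Let $\bar s$ be its first component, and assume inductively that $H(\bar s)\succeq\frac12H(s^0)$. For $i\in J(\bar s)$, set
$$u_i=\sqrt{\frac\theta{2\nu_i}}\,H(\bar s)^{-1/2}\phi_i.$$
These coordinates have $\bar s_i\ge\theta/2$, so $\sum_iu_iu_i^\top\preceq I$. Also $\|u_i\|^2\le\theta\kappa$.

Let $\mathcal S$ be the set from Lemma 5, and put $\Omega=\mathcal B\cap(\bar s+\frac\theta2\mathcal S)$. Lemmas 4 and 5 give (b). On $\Omega$,
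$$H(s)\succeq\big(1-200\sqrt{\theta\kappa}\big)H(\bar s)=\big(1-\sqrt\theta/10\big)H(\bar s).$$
The product of all factors incurred is at least
$$0.9\Big(1-\frac1{10}\sum_{j\ge0}2^{-j/2}\Big)>\frac12.$$
Integral coordinates never move. This verifies (a) and the induction, so Step 1 applies. The last stage produces integral states. ∎

## Appendix C. Proof of Optimal Algorithm in Section 4

### C.1 Proof of Theorem 2

If $V_\mu=0$, then $TD_A=T$ almost surely, and this is the required estimator. Assume $V_\mu\ne0$. Put
$$\eta=\sqrt\varepsilon,\qquad J=\{i:z_i<1\},$$
and choose $c$ so that $\eta\le\kappa/2$. The set $J$ is nonempty, so some leverage score is below one and $P\ne I$. Fix a matrix $\Sigma$ as in Section B.3, with trace one.

**Step 1: choosing $\nu$.** Set $\nu_i=1/n$ outside $J$. On $J$, solve the linear system
$$\kappa\nu_j=\Sigma_{jj}+\frac1n+\sum_{i\in J}\frac{P_{ij}^2}{\eta z_i}\nu_i.\tag{6}$$
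For each $i\in J$,
$$\sum_j\frac{P_{ij}^2}{\eta z_i}=\frac{\ell_i}{\eta z_i}\le\eta\le\frac\kappa2.$$
The Neumann series therefore gives a positive solution. Summing (6) over $J$ gives
$$\sum_{j\in J}\nu_j\le4/\kappa.\tag{7}$$

**Step 2: a random initial state.** Draw $A\sim\mu$, and put
$$s^0=(1-\eta)\mathbf 1_A+\eta z,\qquad D=\operatorname{diag}(s_i^0/z_i),\qquad W^0=TD+T(I-D)P.$$
This is a state, and its mean is $(z,T)$. We have $s^0\ge\eta z>0$, and $s_i^0=1$ outside $J$. In particular, $H(s^0)\succ0$.

Since $PX=X$ and $\Sigma^{1/2}P=0$,
$$\phi_j=\begin{pmatrix}0\\ \Sigma^{1/2}e_j\end{pmatrix}+\sum_iP_{ij}\phi_i.$$
If $H=BB^\top$ is invertible and $\phi=Bv$, then $\phi^\top H^{-1}\phi\le\|v\|^2$. Apply this to the displayed representation. Using (6) and $\sum_iP_{ij}^2\le1$, we obtain for $j\in J$ that
$$\phi_j^\top H(s^0)^{-1}\phi_j\le\Sigma_{jj}+\sum_i\frac{\nu_iP_{ij}^2}{s_i^0}\le\kappa\nu_j.$$
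Thus Lemma 7 applies to every realization of the initial state.

**Step 3: its expected potential.** We have $D-I=(1-\eta)(D_A-I)$ and $W^0-T=T(D-I)(I-P)$. Hence
$$\mathbb E\|(W^0-T)\Sigma^{1/2}\|_F^2\le\langle\Sigma,V_\mu\rangle.$$
For $i\in J$,
$$\Big(\frac1{s_i^0}-1\Big)\|W_i^0\|^2\le\frac{2s_i^0(1-s_i^0)}{z_i^2}\|T_i\|^2+\frac2{\eta z_i}\|T(D-I)Pe_i\|^2.$$
To bound the expectation, use
$$\mathbb E\,s_i^0(1-s_i^0)\le2\eta z_i(1-z_i),\qquad \frac{1-z_i}{z_i}\|T_i\|^2=(V_\mu)_{ii},$$
and
$$\mathbb E\|T(D-I)Pe_i\|^2\le\|V_\mu\|\,\ell_i.$$
The result is at most $(4\eta+2\varepsilon/\eta)\|V_\mu\|=6\eta\|V_\mu\|$. By (7),
$$\mathbb EF(s^0,W^0)\le\langle\Sigma,V_\mu\rangle+\frac{24\eta}\kappa\|V_\mu\|.$$

**Step 4: rounding and duality.** Apply Lemma 7 to each initial state. This produces a calibrated design with inclusion probabilities $z$ and $\mathbb E\widehat W=T$. Its error matrix $M=\mathbb E(\widehat W-T)^\top(\widehat W-T)$ satisfies
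$$\langle\Sigma,M\rangle\le\langle\Sigma,V_\mu\rangle+\frac{24\eta}\kappa\|V_\mu\|.$$

Mixing designs preserves the inclusion probabilities and the mean, so their error matrices form a convex set. Apply Lemma 1 on the range of $I-P$, with $\zeta=\eta\|V_\mu\|/\kappa$. We obtain one design such that, for every $r$ in that range,
$$r^\top Mr\le r^\top V_\mu r+\frac{25\eta}\kappa\|V_\mu\|\,\|r\|^2.$$
Calibration gives $(\widehat W-T)y=(\widehat W-T)r$, which completes the proof. ∎

### C.2 Proof of Theorem 3

We use two known choices of reference distribution.

**Lemma 8.** For every $z\in\mathcal B$, there are distributions on bases with inclusion probabilities $z$ satisfying, respectively,

- (a) $\operatorname{Cov}(\mathbf 1_A)\preceq\operatorname{diag}(z_i)$;
- (b) $\operatorname{Cov}(\mathbf 1_A)\preceq2\operatorname{diag}\big(z_i(1-z_i)\big)$.

*Proof.* For (a), Anari, Oveis Gharan and Vinzant (2018) prove that
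$$g(t)=\sum_{A\text{ a base}}\ \prod_{i\in A}t_i$$
is log-concave on the positive orthant. Let $\mu(A)\propto\prod_{i\in A}\lambda_i$ with $\lambda>0$. The Hessian of $t\mapsto\log g(\lambda_1t_1,\dots,\lambda_nt_n)$ at $\mathbf 1$ is $\operatorname{Cov}(\mathbf 1_A)-\operatorname{diag}(\mathbb E\mathbf 1_A)$. The means of this exponential family fill the relative interior of $\mathcal B$. Boundary points follow by taking limits.

For (b), the swap rounding of Chekuri, Vondrák and Zenklusen (2010) produces a base with inclusion probabilities $z$ and nonpositive pairwise covariances. All bases have the same size, so the covariance matrix has zero row sums. It is thus a weighted graph Laplacian, and is at most twice its diagonal. ∎

Applying a covariance bound to each coordinate of $T(D_A-I)y$ shows that
$$\operatorname{Cov}(\mathbf 1_A)\preceq\operatorname{diag}(\omega_i)\quad\Longrightarrow\quad V_\mu\preceq\operatorname{diag}\big(\omega_i\|T_i\|^2/z_i^2\big).\tag{8}$$

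*Proof of Theorem 3.* The lower bounds are Theorem 1. By the definition of $\delta$, some $z^0\in\mathcal B$ satisfies $z^0\ge\ell/\delta$.

Let $(z,W)$ be feasible, with finite value $\psi=\Psi(z,W)$. Put
$$\eta=\delta^{1/3},\qquad z'=(1-\eta)z+\eta z^0.$$
Then $z'>0$ and $\ell_i\le\eta^2z_i'$. Since $\|W_i\|^2\le2\psi+2\Lambda$,
$$\frac{1-z_i'}{z_i'}\|W_i\|^2\le\frac1{1-\eta}\Big(\frac{1-z_i}{z_i}+\eta\Big)\|W_i\|^2\le\frac{\psi+2\eta(\psi+\Lambda)}{1-\eta}.$$

Apply Theorem 2 with target $W$ and $\varepsilon=\eta^2$, using Lemma 8(b) at $z'$. By (8), the resulting unbiased estimator of $Wy$ has variance at most
$$\big(2\psi+C\eta(\psi+\Lambda)\big)L(y).$$
As an estimator of $Ty$, its squared bias is $\|(W-T)r\|^2\le\psi L(y)$. Taking the infimum over $(z,W)$ proves the first bound. For the second, take $W=T$, so that the bias vanishes. ∎

## Appendix D. Proof of Results in Section 5

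*Proof of Theorem 4.* Here $\|T_i\|^2=\ell_i$. Choose $z\in\mathcal B$ with $z\ge\ell/\delta$, and take $\mu$ from Lemma 8(a). Then (8) gives $V_\mu\preceq\delta I$. Theorem 2 with $\varepsilon=\delta$ gives the upper bound.

For the lower bound, suppose $\Psi(z,T)\le\rho$. Then
$$z_i\ge\frac{\ell_i}{\rho+\ell_i}\ge\frac{\ell_i}{\rho+\ell_{\max}}.$$
Summing over $U$ and using $z(U)\le\operatorname{rk}(U)$ gives $\delta\le\rho+\ell_{\max}$. Now apply Theorem 1. ∎

*Proof of Theorem 5.* Let $\mu$ assign treatments by independent fair coins. Then
$$y^\top V_\mu y=\frac{\|y_1+y_0\|^2}{N^2},\qquad \|V_\mu\|=\frac2{N^2}.$$
Theorem 2 with $\varepsilon=2\ell_{\max}$ gives the variance bound and the upper bound on $R^*_{\rm u}$.

For the lower bound, take any procedure of risk $\rho<\infty$ and the calibrated design from Lemma 2. Let $\omega_i$ be the weight on the observed outcome of unit $i$. Calibration on the two intercepts forces the treated weights to sum to $1$ and the control weights to sum to $-1$. Thus $\sum_i|\omega_i|\ge2$, and $\sum_i\omega_i^2\ge4/N$.

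Let $y^{(i)}$ equal one on both outcomes of unit $i$ and zero elsewhere. Then $Ty^{(i)}=0$, $\widehat Wy^{(i)}=\omega_i$ and $\|y^{(i)}\|^2=2$. Hence
$$\frac4N\le\sum_i\mathbb E\omega_i^2\le2N(\rho+\zeta).$$
Letting $\zeta\to0$ gives $\rho\ge2/N^2$. ∎

*Proof of Corollary 6.* Append the rows $\sqrt\gamma I_d$ to $X$, with labels known to be zero. Extend the matroid so that these rows belong to every base. The augmented least squares loss is the ridge objective. The leverage scores of the original rows are now their ridge leverage scores.

Take $T=(X^\top X+\gamma I)^{-1/2}(X^\top,0)$. Choose $z$ in the extended base polytope so that, on the original rows, $\delta_\gamma z$ dominates these scores. Lemma 8(a) and (8) give $V_\mu\preceq\delta_\gamma I$. The appended rows have $z_i=1$, so Theorem 2 places no condition on them. Applying it with $\varepsilon=\delta_\gamma$ and setting $\hat w=(X^\top X+\gamma I)^{-1/2}\hat\theta$ proves the claim. ∎
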